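\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\qmm}{\rho_{\mathrm{mm}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hsn}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}

\title{The Exponent of Single-Qubit Mixedness Testing\\ Depends on the Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

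\begin{abstract}
Mixedness testing asks whether an $N$-qubit state $\rho$ equals $\eye/d$, where $d=2^N$, or satisfies $\|\rho-\eye/d\|_1\ge\eps$, where $0<\eps<2$. For small $\eps$, Acharya, Dharmavarapu, Liu and Yu showed that its copy complexity under single-qubit measurements is $\tilde\Theta(\sqrt{10}^N/\eps^2)$. We show that the base of this exponential depends on $\eps$. It is $\sqrt{10}$ for every constant $\eps<1$ and strictly smaller for every constant $\eps>5/3$. As the constant approaches $2$, our upper and lower bounds on the base meet at $2\cdot3^{3/8}\approx3.02$, above the base $\sqrt8$ of general single-copy measurements. These lower bounds allow adaptivity between copies, and the upper bound uses non-adaptive Pauli measurements.

The cost of measuring qubits separately disappears at still larger distances. For $\eps=2-2r/d$ with $r\le d^{1/3}/16$, which covers all states of rank at most $r$, Pauli measurements use $\tilde O(r\sqrt d)$ copies. We prove that this is optimal among adaptive single-copy protocols up to $\mathrm{poly}(N)$ factors. Finally, we show that fixed Pauli measurements have complexity $\Theta(\sqrt{28}^N/\eps^2)$ for small $\eps$, closing the gap between $\sqrt{27}^N$ and $\sqrt{30}^N$.
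\end{abstract}

\section{Introduction}
In \emph{mixedness testing} we receive $n$ copies of an $N$-qubit state $\rho$ and must decide whether $\rho$ is the maximally mixed state $\qmm=\eye/d$ or $\|\rho-\qmm\|_1\ge\eps$. For small $\eps$, the copy complexity is $\Theta(2^N/\eps^2)$ with entangled measurements~\cite{OW15} and $\Theta(\sqrt8^N/\eps^2)$ with single-copy measurements~\cite{BCL20,CHLL22}. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY26} recently proved that it is $\tilde\Theta(\sqrt{10}^N/\eps^2)$ when every qubit is measured separately.

Each of these bounds is an exponential in $N$ times a function of $\eps$, so one expects a constant change in $\eps$ to leave the base alone. However, the hard states of~\cite{ADLY26} are small perturbations of $\qmm$, with all eigenvalues in $[\frac1{2d},\frac3{2d}]$. They say nothing about a state that has lost a few bits of entropy, such as a state of rank $d/8$. We ask how far the base $\sqrt{10}$ can be lowered against such alternatives.

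We find that a constant change in $\eps$ can save an exponential factor, and we determine the best base obtainable in this way. This does not happen with general single-copy measurements, whose base is $\sqrt8$ at every constant distance.

\subsection{Problem Setup}
A tester must answer correctly with probability at least $2/3$ on $\qmm$ and on every $\rho$ with $\|\rho-\qmm\|_1\ge\eps$. The meaningful range is $0<\eps\le2-2/d$. A state of rank $r$ is at distance at least $2-2r/d$. A \emph{single-copy measurement} is a POVM on one copy, and a \emph{single-qubit measurement} is a tensor product of $N$ one-qubit POVMs. We use the three settings of~\cite{ADLY26}.

\paragraph{Adaptive.} The measurement on each copy may depend on a random seed and on the outcomes from earlier copies. We write $n^*(N,\eps)$ for the copy complexity with adaptive single-qubit measurements.
\paragraph{Randomized, non-adaptive.} The measurements depend only on the seed.
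\paragraph{Fixed.} The list of measurements is deterministic.

\subsection{Results and Contributions}
Throughout, $N$ is sufficiently large, $C$ and $c$ are positive absolute constants, and $\tilde O,\tilde\Theta$ hide $\mathrm{poly}(N)$ factors. With $h$ the binary entropy, let
\[
b(t)=3^t\,2^{h(t)/2},\qquad\text{so that}\qquad b(3/4)=2\cdot3^{3/8}\approx3.020,\qquad b(9/10)=\sqrt{10}\approx3.162 .
\]
The function $b$ is strictly increasing on $[0,9/10]$.

\begin{theorem}[Testing Below $\sqrt{10}^N$]\label{thm:ub}
For $\eps\ge5/3$, non-adaptive randomized Pauli measurements test mixedness with
\[
n=\tilde O\Big(b\big(\tfrac{3}{2\eps}\big)^N\Big).
\]
\end{theorem}
For example, $O(3.15^N)$ copies detect every state of rank $d/8$, and $O(3.10^N)$ copies detect every state of rank $d/16$. The lower bound of~\cite[Theorem 1.2]{ADLY26}, which is stated without a range for $\eps$, therefore cannot extend beyond $5/3$. Our next two theorems limit the improvement.

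\begin{theorem}[Lower Bound at Every Distance]\label{thm:floor}
For all $0<\eps\le2-2/d$,
\[
n^*(N,\eps)\ge\big(2\cdot3^{3/8}\big)^N\exp\Big(-C\sqrt{N\ln\tfrac{N}{2-\eps}}\Big).
\]
\end{theorem}

\begin{theorem}[No Improvement Below Distance One]\label{thm:tree}
For all $0<\eps\le1-1/N$,
\[
n^*(N,\eps)\ge\sqrt{10}^N\exp\big(-C\sqrt{N\ln N}\big).
\]
\end{theorem}

Theorems~\ref{thm:ub} and~\ref{thm:floor} match as $\eps\to2$.

\begin{corollary}[The Limiting Base]\label{cor:limit}
Both $\liminf_Nn^*(N,\eps)^{1/N}$ and $\limsup_Nn^*(N,\eps)^{1/N}$ tend to $2\cdot3^{3/8}$ as $\eps\uparrow2$. If $\eps=\eps_N\to2$ and $2-\eps\ge2^{-o(N)}$, then $n^*(N,\eps)=(2\cdot3^{3/8})^{N+o(N)}$.
\end{corollary}

Single-qubit measurements are thus exponentially weaker than single-copy measurements at every constant distance. Against low-rank states, the two are equally strong.

\begin{theorem}[Low-Rank Alternatives]\label{thm:rank}
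Let $\eps=2-2r/d$ for an integer $1\le r<d$. Every adaptive single-copy tester needs $\Omega(r\sqrt d/N)$ copies, even if the alternative is promised to have rank $r$. If $r\le d^{1/3}/16$, then $\tilde O(r\sqrt d)$ copies suffice with non-adaptive randomized Pauli measurements.
\end{theorem}

For fixed Pauli measurements, \cite{ADLY26} proved the bounds $\Omega(\sqrt{27}^N/\eps^2)$ and $O(\sqrt{30}^N/\eps^2)$. We close this gap and find that the base again depends on the distance.

\begin{theorem}[Fixed Pauli Measurements]\label{thm:fixed}
The copy complexity with fixed Pauli basis measurements is $\Theta(\sqrt{28}^N/\eps^2)$ for $\eps\le c$. It is $(2\cdot3^{3/4})^{N+o(N)}$ if $\eps\to2$ and $2-\eps\ge2^{-o(N)}$.
\end{theorem}

Table~\ref{tab} collects the bases. We do not determine the base of $n^*$ at any individual constant $\eps\in[1,2)$.

\begin{table}[h]
\centering
\def\arraystretch{1.5}
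\begin{tabular}{|l|c|c|}
\hline
Scheme & Small constant $\eps$ & $\eps\to2$ with $2-\eps\ge2^{-o(N)}$\\ \hline
Single-copy, adaptive or randomized & $\sqrt8$ \ \cite{BCL20,CHLL22} & $\sqrt8$ \ (\cite{BCL20}, Theorem~\ref{thm:rank})\\ \hline
Single-qubit, adaptive or randomized & $\sqrt{10}$ \ \cite{ADLY26} & $2\cdot3^{3/8}$ \ (Corollary~\ref{cor:limit})\\ \hline
Pauli, fixed & $\sqrt{28}$ \ (Theorem~\ref{thm:fixed}) & $2\cdot3^{3/4}$ \ (Theorem~\ref{thm:fixed})\\ \hline
\end{tabular}
\caption{The base of the exponential in the copy complexity.}\label{tab}
\end{table}

\subsection{Related Work}
\paragraph{Certification with restricted measurements.} The closest work is~\cite{ADLY26}, which builds on~\cite{LA24,ADLY25}. Our randomized testers use its design: sample Pauli bases according to Levin's work investment strategy~\cite{Lev85}, and estimate a Fourier weight in each. Lemma~\ref{lem:score} is a restatement of that method. The new input to the upper bounds is structural information about distant states. Our adaptive lower bounds follow~\cite{ACLST22,ADLY26} in bounding each step of a test by the information gathered so far. We replace their independent signs by a variational argument that applies to dependent coefficients.

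\paragraph{Purity testing.} Distinguishing pure states from $\qmm$ takes $\Omega(\sqrt d)$ single-copy measurements~\cite{CCHL21}. The estimator of~\cite{ALL22} measures in Haar-random bases and finds the purity to additive error $1/r$ with $O(r\sqrt d+r^2)$ copies. For that task, \cite{GHYZ24} proves a lower bound of $\Omega(\sqrt{rd}+r^2)$ for adaptive protocols and $\Omega(r\sqrt d)$ for protocols that repeat one basis. Relative-error estimation is settled in~\cite{LW26}. Theorem~\ref{thm:rank} gives the $r\sqrt d$ lower bound for all adaptive protocols, up to a factor of $N$.

\paragraph{Weight enumerators and random constructions.} The distribution of Pauli mass over weights is studied as the weight enumerator~\cite{SL97} or the sector lengths~\cite{WG20} of a state. Inequality~\eqref{eq:plotkin} is a known consequence of the quantum MacWilliams identities, and it parallels the bounds of Plotkin~\cite{Plo60} and Bierbrauer~\cite{Bie95}. Comparing a unitarily invariant ensemble with a Gaussian one by convexity is an idea from~\cite{ASY14}. Random decision trees were used in~\cite{Tal20} to obtain Boolean functions with widely spread Fourier mass.

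\section{Technical Overview}
\subsection{Why $5/3$ and $2\cdot3^{3/8}$?}
By~\cite{ADLY26}, a constant amount of squared Pauli mass at weight $w$ can be detected with about $3^w\binom Nw^{1/2}\approx b(w/N)^N$ copies. A small perturbation of $\qmm$ can put all its mass at the worst weight, $9N/10$.

A large perturbation cannot. For a positive operator, the mean Pauli weight is at most $3N/4$ when the identity is counted. Near $\qmm$ the identity carries most of the mass, so this says nothing about the other coefficients. At distance $\eps\ge1$ the identity carries at most a $1-\eps/2$ fraction, so the others have mean weight at most $3N/(2\eps)$. This equals $9N/10$ at $\eps=5/3$ and tends to $3N/4$ as $\eps\to2$.

\subsection{Hard Instances Far from the Maximally Mixed State}
We need random states whose spectrum and Pauli weights are both prescribed. We start with a matrix that has the right spectrum and delete the Pauli coefficients of the wrong weight. The starting matrix is a conditional expectation of a Gaussian matrix. Jensen's inequality then bounds both the deleted part and the information a tester can gain.

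For weight $3N/4$, a Haar-random projector works. For weight $9N/10$, we build a unitary from a decision tree. Each branch flips $3N/5$ of the qubits, which contribute their full weight, and applies a Haar unitary to the rest, which contribute three quarters of theirs. The total is $\frac35N+\frac34\cdot\frac25N=\frac9{10}N$. Different branches flip different qubits in different bases, so that no product basis is well aligned with the tree.

\section{Preliminaries}
\subsection{States and measurements}
Let $\tau$ denote the trace divided by the dimension. Let $\cQ$ be the set of non-identity Pauli strings and $|Q|$ the weight of $Q$. We write
\[
\rho=\frac{\eye+\Delta}{d},\qquad\Delta=\sum_{Q\in\cQ}\alpha_QQ,\qquad A_w=\sum_{|Q|=w}\alpha_Q^2,\qquad L=\sum_{w\ge1}A_w=\tau(\Delta^2),
\]
and set $\alpha_\eye=1$. Then $\|\rho-\qmm\|_1=\tau|\Delta|\le\sqrt L$. A traceless Hermitian $\Delta$ is \emph{$\eps$-far} if $\Delta\succeq-\eye$ and $\tau|\Delta|\ge\eps$. A POVM $\{M_x\}$ has outcome distributions $p(x)=\tau(M_x)$ on $\qmm$ and $q_\Delta(x)=p(x)+\tau(M_x\Delta)$ on $\rho$.

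A \emph{product basis} is a list $u=(u_1,\dots,u_N)$ of unit vectors in $\mathbb R^3$. Let $u^S$ act as $u_i\cdot(X,Y,Z)$ on each qubit $i\in S$ and as the identity elsewhere. It is a combination, with unit coefficient vector, of the Pauli strings with support $S$. The basis vector $\psi_x$ for the outcome $x\in\{\pm1\}^N$ satisfies
\begin{equation}\label{eq:fourier}
\frac{q_\Delta(x)}{p(x)}-1=\langle\psi_x|\Delta|\psi_x\rangle=\sum_S\tau(u^S\Delta)\prod_{i\in S}x_i .
\end{equation}
For a Pauli basis $P\in\{X,Y,Z\}^N$, we write $Q\triangleleft P$ if $Q=P^S$ for some $S$. We put $\alpha_P(S)=\alpha_{P^S}$ and $V_P=\sum_{S\ne\emptyset}\alpha_P(S)^2$. The next two lemmas are proved in Appendix~\ref{app:a}.

\begin{lemma}[Reduction to Product Bases]\label{lem:basis}
Every single-qubit measurement satisfies $\chi^2(q_\Delta\|p)\le\max_u\sum_S\tau(u^S\Delta)^2$.
\end{lemma}

\begin{lemma}[Net]\label{lem:net}
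There is a set $\cN$ of $O(N^2)$ unit vectors with the following property. If $\Phi(u_1,\dots,u_N)$ takes values in a normed space and is affine in each $u_i$, then $\|\Phi(u)\|\le2\max_{u'\in\cN^N}\|\Phi(u')\|$ for every product basis $u$.
\end{lemma}

\subsection{Probabilistic tools}
We write $\Delta\cx\Gamma$ if $\E\Phi(\Delta)\le\E\Phi(\Gamma)$ for every convex $\Phi$. This holds whenever $\Delta$ is a conditional expectation of $\Gamma$, and it is preserved by linear maps. If $\Gamma$ is centered, then $t\Gamma\cx\Gamma$ for $0\le t\le1$. The symbols $g_Q$ denote independent standard real Gaussians. We use four known facts.
\begin{enumerate}
\item[(F1)] (Donsker--Varadhan.) $\E_\pi F\le\KL(\pi\|\mu)+\ln\E_\mu e^F$.
\item[(F2)] Let $\Gamma$ be a centered Gaussian Hermitian $d\times d$ matrix. Let $\varsigma^2=\opn{\E\Gamma^2}$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then $\E\opn\Gamma\le\varsigma\sqrt{2\ln(2d)}$~\cite{Tro15} and $\E\opn\Gamma\le C(\varsigma+v\ln^{3/2}d)$~\cite{BBvH23}.
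\item[(F3)] A $1$-Lipschitz function $F$ of a uniform unit vector in $\mathbb C^k$ satisfies $\E e^{ck(F-\E F)^2}\le2$~\cite{Led01}.
\item[(F4)] If $q\le d\cdot p$ pointwise, then $\KL(q\|p)\le(2+\ln d)\|\sqrt q-\sqrt p\|_2^2$~\cite{BM98}.
\end{enumerate}

\section{Algorithms for Distant Alternatives}
All our testers use the following statistic.

\begin{lemma}[Two-Sample Test]\label{lem:two}
Let $\hat a,\hat a'$ be i.i.d.\ random vectors with mean $a$ and covariance $\Sigma$, where $\hsn\Sigma\le\kappa$. Let $\beta>0$. The event $\langle\hat a,\hat a'\rangle\ge\beta/2$ has probability below $0.1$ if $a=0$ and $100\kappa\le\beta$. It has probability above $0.9$ if $\|a\|^2\ge\max\{\beta,100\kappa\}$.
\end{lemma}
\begin{proof}
The inner product has mean $\|a\|^2$ and variance $\hsn\Sigma^2+2a^T\Sigma a\le\kappa^2+2\kappa\|a\|^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Randomized Pauli Measurements}
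Lemma~\ref{lem:two} and work investment give the following tester. We defer its proof to Appendix~\ref{app:a}.

\begin{lemma}[Testing from an Average Score]\label{lem:score}
Fix a family $\cS$ of nonempty subsets of $[N]$, a distribution over Pauli bases $P$, and $\bar\beta\in(0,1)$. Let
\[
\beta_P=\frac{\sum_{S\in\cS}\alpha_P(S)^2}{1+V_P}.
\]
A non-adaptive Pauli tester distinguishes $\qmm$ from every state with $\E\beta_P\ge\bar\beta$ using $O\big(\sqrt{|\cS|}\,\bar\beta^{-1}\ln^3(2/\bar\beta)\big)$ copies.
\end{lemma}

It remains to show that a distant state has a large score at some low weight.

\begin{lemma}[Distance Forces Low Weight]\label{lem:plotkin}
If $\Delta$ is $\eps$-far and $\eps\ge3/2$, then $A_w\ge(1+L)/(4N^2)$ for some $1\le w\le W:=\lceil3N/(2\eps)\rceil$.
\end{lemma}
\begin{proof}
Let $f=\eye+\Delta\succeq0$ and $m=2/(2-\eps)\ge4$. Then $\tau(\min\{f,1\})=1-\tau|\Delta|/2\le1/m$. For $x\ge0$ we have $x^2\ge2mx-m^2\min\{x,1\}$. Indeed, for $x\ge1$ this is $(x-m)^2\ge0$, and for $x\le1$ the right side is nonpositive. Hence $1+L=\tau(f^2)\ge m$, or equivalently $L\ge\frac\eps2(1+L)$.

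Summing over the $3N$ Pauli strings $E$ of weight one gives $\sum_EEQE=(3N-4|Q|)Q$. Since $f$ and $EfE$ are positive semidefinite,
\begin{equation}\label{eq:plotkin}
0\le\sum_E\tau(fEfE)=3N(1+L)-4\sum_wwA_w .
\end{equation}
Therefore $\sum_wwA_w\le\frac{3N}{2\eps}L\le WL$. By Markov's inequality, the weights $1,\dots,W$ carry mass at least $L/(W+1)$. One of them carries at least $L/(W(W+1))$. Now use $W\le N$ and $L\ge(1+L)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For each $1\le w\le W$, run Lemma~\ref{lem:score} with uniform $P$, $\cS=\binom{[N]}w$ and $\bar\beta=3^{-w}/(4N^2)$, amplified to error $1/(3N)$. Reject if any run rejects. Since $V_P\le L$ and $\Pr[Q\triangleleft P]=3^{-|Q|}$, the weight given by Lemma~\ref{lem:plotkin} has $\E\beta_P\ge3^{-w}A_w/(1+L)\ge\bar\beta$. So the tester is correct.

Run $w$ uses $\tilde O(3^w\binom Nw^{1/2})$ copies. For $w<W$ we have $3^w\binom Nw^{1/2}\le b(w/N)^N\le b(\frac3{2\eps})^N$, because $\frac3{2\eps}\le\frac9{10}$. Passing from $W-1$ to $W$ costs a factor of at most $3\sqrt N$.
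\end{proof}

\subsection{Low-Rank Alternatives}
For low-rank states we compare a random Pauli basis with a random erasure. An erasure cannot hide low rank if it leaves sufficiently more than half of the qubits.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rank}]
The eigenvalues $\lambda_i$ of an alternative $\rho$ satisfy $\sum_i\min\{\lambda_i,1/d\}\le r/d$. So at most $r$ of them exceed $1/d$, and the others sum to at most $1/2$. Thus $\rho\succeq\rho'\succeq0$ for some $\rho'$ of rank at most $r$ and trace at least $1/2$.

Let $\ell=\lceil\log_2r\rceil+3$, so that $3\ell\le N$. Draw $P_1,\dots,P_{3\ell}$ uniformly, and set $P_i=Z$ for $i>3\ell$. Let $\cS$ contain all nonempty sets. Then $\beta_P=\phi(V_P)$ for the concave function $\phi(x)=x/(1+x)$.

For sets $C_1,\dots,C_N\subseteq\{X,Y,Z\}$, let $V(C)$ be the sum of $\alpha_Q^2$ over those $Q\in\cQ$ with $Q_i\in C_i\cup\{\eye\}$ for all $i$. The choice $C_i=\{P_i\}$ gives $V_P$. When all sets but $C_i$ are fixed, $V(C)=x_0+\sum_{a\in C_i}x_a$ for some $x_0,x_X,x_Y,x_Z\ge0$. Concavity gives
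\[
\tfrac13\sum_a\phi(x_0+x_a)\ge\tfrac13\phi(x_0+x_X+x_Y+x_Z)+\tfrac23\phi(x_0).
\]
Apply this for $i=1,\dots,3\ell$ in turn. We obtain $\E\phi(V_P)\ge\E\phi(V(C))$, where now each $C_i$ with $i\le3\ell$ is independently full with probability $1/3$ and empty otherwise.

Let $T$ be the set of full coordinates. Obtain $\omega$ from $\rho$ by tracing out $[3\ell]\setminus T$ and dephasing the last $N-3\ell$ qubits in the $Z$ basis. Then $1+V(C)=2^{|T|+N-3\ell}\Tr\omega^2$. This channel has $2^{N-|T|}$ Kraus operators, so the image of $\rho'$ has rank at most $r2^{N-|T|}$. Hence $\Tr\omega^2\ge2^{|T|-N}/(4r)$. When $|T|=2\ell$, it follows that $1+V(C)\ge2^\ell/(4r)\ge2$, and so $\phi(V(C))\ge1/2$. Finally,
\[
\Pr[|T|=2\ell]=2^{-\ell}\Pr[|T|=\ell]\ge\frac{1}{16r(N+1)},
\]
because $\ell$ is the mode of $|T|$. Apply Lemma~\ref{lem:score} with $\bar\beta=1/(32r(N+1))$.
\end{proof}

\subsection{Fixed Pauli Measurements}
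The fixed tester of~\cite{ADLY26} multiplies estimates within each basis. We first pool the estimates across bases.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:fixed}]
Let $k$ be a multiple of $3^N$. Measure $k$ copies, using every Pauli basis equally often. Let $\hat\alpha_Q$ be the average observed value of $Q$ over the $k3^{-|Q|}$ copies with $Q\triangleleft P$. A second batch gives an independent copy of $\hat\alpha$.

The covariance $\Sigma$ of $\hat\alpha$ satisfies $0\preceq\Sigma\preceq B$, where $B$ is the sum over copies of the second-moment matrices of their contributions. If $Q$ and $Q'$ share a basis and their supports meet in $j$ sites, then $B_{QQ'}=3^j\alpha_{QQ'}/k$. Otherwise $B_{QQ'}=0$. Group the squared entries by $R=QQ'$. A site with $R_i=\eye$ contributes a factor $1+3\cdot9=28$, and any other site contributes $2$. Thus
\[
k^2\hsn\Sigma^2\le\sum_R\alpha_R^2\,2^{|R|}28^{N-|R|}\le28^N(1+L).
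\]
An alternative has $L\ge\eps^2$, and hence $\sqrt{1+L}/L\le3/\eps^2$. So Lemma~\ref{lem:two} applies with $\beta=\eps^2$ once $k\ge300\sqrt{28}^N/\eps^2$.

For large $\eps$, restrict $\hat\alpha$ to weight $w$. There are $3^w\binom Nw$ rows in the restricted $B$, each of squared norm at most $9^w(1+L)/k^2$. Lemma~\ref{lem:two} with $\beta=1/(4N^2)$ therefore detects $A_w\ge\beta(1+L)$ once $k\ge400N^2\big(27^w\binom Nw\big)^{1/2}$. When $\eps\to2$, Lemma~\ref{lem:plotkin} shows that it suffices to run this test, amplified, for each $w\le(3/4+o(1))N$. This takes $(2\cdot3^{3/4})^{N+o(N)}$ copies.
\end{proof}

\section{Lower Bounds for Distant Alternatives}
\subsection{A Variational Framework}
\begin{lemma}[Adaptive Lower Bound]\label{lem:frame}
Let $\mu$ be a distribution on $\eps$-far matrices. Suppose that for every allowed measurement and every distribution $\pi$ with $K=\KL(\pi\|\mu)<\infty$,
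\[
\text{(a)}\quad\KL(\E_\pi q_\Delta\|p)\le\frac{K+1}\lambda,\qquad\qquad\text{(b)}\quad\E_\pi\KL(q_\Delta\|p)\le\eta+\frac K\lambda .
\]
Then every adaptive tester needs $n=\Omega(\min\{\lambda,\sqrt{\lambda/\eta}\})$ copies.
\end{lemma}
\begin{proof}
Assume $n\le\lambda$. For some value of the seed, the transcripts under $\qmm$ and under $\Delta\sim\mu$ have total variation distance at least $1/3$. Fix that value. Let $\pi_i$ be the posterior after $i$ outcomes, and let $I_i=I(\Delta;x^i)=\E\KL(\pi_i\|\mu)$. By (b),
\[
I_{i+1}-I_i=I(\Delta;x_{i+1}\mid x^i)\le\E\,\E_{\pi_i}\KL(q_\Delta\|p)\le\eta+I_i/\lambda .
\]
So $I_i\le en\eta$ for $i\le n$. Given $x^i$, the next outcome has law $\E_{\pi_i}q_\Delta$ under the alternative and law $p$ under the null. By (a) and the chain rule, the transcripts have KL divergence at most $n(en\eta+1)/\lambda$. By Pinsker's inequality this is at least $2/9$.
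\end{proof}

\begin{lemma}[Gaussian Comparison]\label{lem:gauss}
Let $\Delta$ be $\eps$-far with probability at least $3/4$, and let $\Delta\cx\Gamma$ for a centered Gaussian $\Gamma$. Suppose that for every product basis $u$, the variables $\tau(u^S\Gamma)$, $S\subseteq[N]$, are independent with variance at most $\sigma^2$, and at most $D$ of them are nonzero. Then
\[
n^*(N,\eps)=\Omega\Big(\frac1{N\sigma^2\sqrt D}\Big).
\]
\end{lemma}
\begin{proof}
Let $\|\Delta\|_\otimes$ be the maximum of $|\langle\psi|\Delta|\psi\rangle|$ over pure product states. By~\eqref{eq:fourier}, $\langle\psi|\Gamma|\psi\rangle$ has variance at most $\sigma^2D$. Lemma~\ref{lem:net} and the Gaussian maximal inequality give $\E\|\Delta\|_\otimes\le\E\|\Gamma\|_\otimes\le CN\sigma\sqrt D$. Put $\eta=(4CN\sigma)^2D$. With probability at least $1/2$, $\Delta$ is $\eps$-far and $\|\Delta\|_\otimes^2\le\eta$. Let $\mu$ be the law of $\Delta$ conditioned on this event, and let $\mu_0$ be the unconditioned law.

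Every effect of a single-qubit measurement is a nonnegative combination of pure product states. So $|q_\Delta/p-1|\le\sqrt\eta$ on the support of $\mu$, and (b) follows from $\KL\le\chi^2$.

For (a), fix $u$ and let $a_S=\tau(u^S\E_\pi\Delta)$. Apply (F1) to $\pi$, $\mu_0$ and $F=\sigma^{-2}\sum_Sa_S\tau(u^S\Delta)$. Since $e^F$ is convex in $\Delta$,
\[
\frac{\|a\|^2}{\sigma^2}\le\KL(\pi\|\mu_0)+\frac{\|a\|^2}{2\sigma^2}\le K+\ln2+\frac{\|a\|^2}{2\sigma^2}.
\]
Lemma~\ref{lem:basis}, applied to $\E_\pi\Delta$, now gives (a) with $\lambda=1/(2\sigma^2)$. Apply Lemma~\ref{lem:frame}.
\end{proof}

\subsection{Hard Instances from Random Projectors}
\begin{lemma}[Trimmed Projector]\label{lem:trim}
Let $4\le m\le d$ be a power of two, and let $J=C_0Nm^4$ for a large absolute constant $C_0$. For every $\cB\subseteq\cQ$ with $|\cB|\le d^2/J$, there is a random $\Delta$ that is $(2-5/m)$-far with probability at least $0.99$ and satisfies
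\[
\Delta\cx\frac{4m}d\sum_{Q\in\cQ\setminus\cB}g_QQ .
\]
\end{lemma}
\begin{proof}
Let $G=\sum_{Q\in\cQ}g_QQ$. Let $\Pi$ project onto the eigenvectors of its $d/m$ largest eigenvalues, and put $\Delta_0=m\Pi-\eye$. Then $\Delta_0\succeq-\eye$ and $\tau|\Delta_0|=2-2/m$.

The law of $G$ is unitarily invariant. So $\E[G\mid\Pi]$ is traceless and commutes with every unitary that commutes with $\Pi$. It therefore equals $\gamma\Delta_0$, and invariance makes $\gamma$ a constant. Pairing with $\Pi$ gives $\gamma(1-1/m)=\E\tau(G\Pi)$. The sum of the $k$ largest eigenvalues of $G$ is concave in $k$, vanishes at $k=0$ and $k=d$, and has maximum $\frac12\Tr|G|$. Hence $\tau(G\Pi)\ge\tau|G|/(2m)$. We have $\E\tau(G^2)=d^2-1$, and $\E\tau(G^4)\le3(d^2-1)^2$ by Wick's formula. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E\tau|G|\ge\frac{(\E\tau|G|^2)^{3/2}}{(\E\tau|G|^4)^{1/2}},
\end{equation}
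which is at least $d/2$. Thus $\gamma\ge d/(4m)$ and $\Delta_0\cx\frac{4m}dG$.

Let $R$ be the part of the Pauli expansion of $\Delta_0$ indexed by $\cB$. By convexity and (F2),
\[
\E\opn R\le\frac{4m}d\sqrt{2|\cB|\ln(2d)}\le\frac1{100m}.
\]
So $\opn R\le1/m$ with probability at least $0.99$. Put $\Delta=(\Delta_0-R)/(1+1/m)$. On this event, $\Delta\succeq-\eye$ and $\tau|\Delta|\ge(2-3/m)/(1+1/m)\ge2-5/m$. The comparison holds because $\Delta$ is obtained from $\Delta_0$ by a linear projection and a contraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $m$ be the least power of two with $m\ge5/(2-\eps)$. If $m>d$, the claimed bound is below $1$ for large $C$, so assume $m\le d$. Let
\begin{equation}\label{eq:w}
w=\tfrac34N-\sqrt{N\ln J},\qquad\cB=\{Q\in\cQ:|Q|<w\}.
\end{equation}
A uniform Pauli string has weight $\mathrm{Bin}(N,3/4)$, so Hoeffding's inequality gives $|\cB|\le d^2/J^2$. The matrix from Lemma~\ref{lem:trim} satisfies the hypotheses of Lemma~\ref{lem:gauss} with $\sigma=4m/d$ and $D=\sum_{j\ge w}\binom Nj\le4^N3^{-w}$. Hence
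\[
n^*(N,\eps)=\Omega\Big(\frac{2^N3^{w/2}}{Nm^2}\Big).
\]
The theorem follows because $Nm^2\le J$ and $\ln J=O(\ln\frac N{2-\eps})=O(N)$.
\end{proof}

\subsection{Hard Instances from Decision Trees}
We now prove Theorem~\ref{thm:tree}. Set
\[
N'=10\lfloor(N-1)/10\rfloor,\qquad j=\tfrac35N',\qquad k=\tfrac25N',\qquad w_0=\tfrac9{10}N',\qquad s=2\sqrt{N\ln N}.
\]

\begin{definition}[Flip Tree]
A flip tree is a complete binary tree of depth $j$. Each internal node is labelled by a qubit in $[N']$ not used by its ancestors, and by a letter in $\{X,Y,Z\}$. If $e_0,e_1$ is the eigenbasis of that letter, the two edges leaving the node carry the operators $|e_1\rangle\langle e_0|$ and $|e_0\rangle\langle e_1|$ on that qubit. For a leaf $v$, let $T_v$ be the set of qubits on its path, and let $F_v$ be the tensor product of the operators on its path.
\end{definition}

Attach to each leaf a unitary $U_v$ on the $k$ qubits of $[N']\setminus T_v$. By induction from the leaves, $\sum_vF_v\otimes U_v$ is unitary, and
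\begin{equation}\label{eq:partition}
\sum_vF_vF_v^\dagger\otimes\eye=\sum_vF_v^\dagger F_v\otimes\eye=\eye .
\end{equation}
For $S\subseteq[N']$, we measure the alignment of a product basis $u$ with the tree by
\[
H(S,u)=4^j\sum_{v:\,T_v\subseteq S}|\tau(u^{T_v}F_v)|^2 .
\]

\begin{lemma}[A Tree Aligned with No Basis]\label{lem:goodtree}
There is a flip tree such that $H(S,u)\le e^{O(s)}\,4^{N'}3^{w_0}/10^{N'}$ for every product basis $u$ and every $S\subseteq[N']$ with $|S|\le w_0+s$.
\end{lemma}

We prove this in Appendix~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Fix the tree of Lemma~\ref{lem:goodtree}. For leaf operators $B=(B_v)$, define the real-linear map
\[
\Psi(B)=\Big(\sum_vF_v\otimes B_v\Big)\otimes|0\rangle\langle1|+\Big(\sum_vF_v\otimes B_v\Big)^\dagger\otimes|1\rangle\langle0| .
\]
The last factor acts on qubit $N'+1$, and $\Psi(B)$ acts as the identity on any further qubits.

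Let $G_v=2^{-k}\sum_Q\zeta_{v,Q}Q$, where $Q$ runs over all $k$-qubit Pauli strings and the $\zeta_{v,Q}$ are independent standard complex Gaussians. These are Ginibre matrices with $\E\tau|G_v|^2=1$ and $\E\tau|G_v|^4=2$. In the polar decomposition $G_v=U_v|G_v|$ the two factors are independent. Also $\E|G_v|=\gamma\eye$, where $\gamma\ge1/\sqrt2$ by~\eqref{eq:holder}. So $\E[G\mid U]=\gamma U$, and $U\cx\sqrt2G$. The matrix $\Psi(U)$ is traceless with eigenvalues $\pm1$.

\paragraph{Trimming.} Let $B_v^\circ$ be the part of $B_v$ on Pauli strings whose weight is within $s$ of $3k/4$. By Hoeffding's inequality, the discarded strings form a fraction $\theta\le2N^{-8}$ of all strings. By~\eqref{eq:partition}, $\E\Psi(G-G^\circ)^2=\theta\eye$. Convexity and (F2) give $\E\opn{\Psi(U-U^\circ)}=O(N^{-3})$. So this norm is at most $1/(2N)$ with probability at least $3/4$. On that event
\[
\Delta=\frac{\Psi(U^\circ)}{1+1/(2N)}
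\]
is $(1-1/N)$-far. Moreover, $\Delta\cx\Gamma:=\sqrt2\,\Psi(G^\circ)$.

\paragraph{Coefficients in a product basis.} Fix $u$. Only sets of the form $S\cup\{N'+1\}$ with $S\subseteq[N']$ can have a nonzero coefficient in $\Gamma$. Since the edge operators are traceless, that coefficient is $2\sqrt2\,\mathrm{Re}(z\xi_S)$, where $z$ depends only on $u_{N'+1}$, $|z|\le1/2$, and
\[
\xi_S=\sum_{v:\,T_v\subseteq S}\tau(u^{T_v}F_v)\,\tau(u^{S\setminus T_v}G_v^\circ).
\]
As $j+3k/4=w_0$, this vanishes unless $\big||S|-w_0\big|\le s$. In that range we may replace $G_v^\circ$ by $G_v$.

For each leaf $v$, the operators $u^{S'}$ with $S'\subseteq[N']\setminus T_v$ are orthonormal. So the variables $\tau(u^{S'}G_v)$, over all pairs $(v,S')$, are independent complex Gaussians of variance $4^{-k}$. Different sets $S$ use different pairs. Hence the $\xi_S$ are independent, and $\E|\xi_S|^2=4^{-N'}H(S,u)$ in the stated range.

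Lemma~\ref{lem:gauss} therefore applies with
\[
\sigma^2=e^{O(s)}\frac{3^{w_0}}{10^{N'}},\qquad D=\sum_{i\ge w_0-s}\binom{N'}i\le\frac{10^{N'}}{9^{w_0-s}} .
\]
It gives $n^*(N,1-1/N)\ge e^{-O(s)}\sqrt{10}^{N'}$, and $N'\ge N-10$.
\end{proof}

\subsection{Low Rank and General Single-Copy Measurements}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
Let $G$ be a $d\times r$ matrix of standard complex Gaussians, and let $\mu$ be the law of $\rho=GG^\dagger/\Tr(GG^\dagger)$. This state has rank $r$, and it is the marginal of a uniform unit vector $\varphi\in\mathbb C^d\otimes\mathbb C^r$. Fix any POVM. We have $q_\Delta\le d\cdot p$, so (F4) applies. We verify the hypotheses of Lemma~\ref{lem:frame} with $\lambda=crd/N$ and $\eta=CN/r$, which gives $n=\Omega(r\sqrt d/N)$.

\paragraph{Condition (b).} Let $F(\varphi)=\|\sqrt{q_\Delta}-\sqrt p\|_2$. It is $1$-Lipschitz, because $\sqrt{q_\Delta(x)}=\|(M_x^{1/2}\otimes\eye)\varphi\|$ and $\sum_xM_x=\eye$. The variable $q_\Delta(x)$ has mean $p(x)$ and variance at most $r\Tr(M_x^2)/(rd)^2\le p(x)^2/r$. So $\E_\mu F^2\le\E_\mu\chi^2(q_\Delta\|p)\le1/r$. By (F1) and (F3),
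\[
\E_\pi F^2\le2(\E_\mu F)^2+2\E_\pi(F-\E_\mu F)^2\le\frac2r+\frac{C(K+1)}{rd}.
\]
Now apply (F4).

\paragraph{Condition (a).} Let $q=\E_\pi q_\Delta$, $f=(q-p)/(q+p)$, and $\Lambda=\sum_x(q+p)f^2$. Note that $\Lambda\ge\|\sqrt q-\sqrt p\|_2^2$. Let $O$ be the traceless part of $\sum_xf(x)M_x$. Then $\opn O\le2$ and $\E_\pi\Tr(O\rho)=\Lambda$. Since $\tau(M_xM_y)\ge0$,
\[
\tau(O^2)\le\sum_{x,y}f(x)f(y)\tau(M_xM_y)\le\sum_xf(x)^2p(x)\le\Lambda .
\]
The state $\rho$ is independent of $\Tr(GG^\dagger)$, so $rd\,\rho=\E[GG^\dagger\mid\rho]$. Using $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, we get
\[
\ln\E_\mu e^{rd\Tr(O\rho)/4}\le\ln\E e^{\Tr(OGG^\dagger)/4}=-r\Tr\ln(\eye-O/4)\le\frac{rd\Lambda}{16}.
\]
By (F1), $rd\Lambda/4\le K+rd\Lambda/16$. So $\Lambda\le16K/(3rd)$, and (F4) gives (a).
\end{proof}

\subsection{Deterministic Pauli Protocols}
Fix $n$ Pauli bases, and let $\nu(Q)$ be the fraction of them with $Q\triangleleft P$. The values of $\nu$ on the $3^{|S|}$ strings with a given support $S$ sum to $1$. We use the second-moment method, as in~\cite{LA24}.

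\begin{lemma}\label{lem:ingster}
Suppose that $\Delta$ is $\eps$-far with probability at least $0.99$ and that $\Delta\cx\sum_Q\sigma_Qg_QQ$. If the $n$ bases suffice for testing, then $n^2\sum_Q\nu(Q)^2\sigma_Q^4\ge1/4$.
\end{lemma}
\begin{proof}
Condition $\Delta$ on being $\eps$-far. The resulting mixture of transcripts must have $\chi^2$-divergence at least $4/9$ from the null. With $\alpha'$ an independent copy of the conditioned coefficients,
\[
\frac{13}9\le\E\prod_{i=1}^n\Big(1+\sum_{Q\in\cQ:\,Q\triangleleft P^{(i)}}\alpha_Q\alpha'_Q\Big)\le\E\exp\Big(n\sum_{Q\in\cQ}\nu(Q)\alpha_Q\alpha_Q'\Big).
\]
Without the conditioning, the last expectation is at least $0.99^2\cdot13/9>1.4$. The integrand is convex in each of $\alpha$ and $\alpha'$, so we may replace both by the Gaussian vectors. If the conclusion failed, the expectation would be at most $\prod_Q(1-n^2\nu(Q)^2\sigma_Q^4)^{-1/2}\le\sqrt{4/3}<1.4$.
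\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:fixed}]
For small $\eps$, let $\mathcal R=\{Q\in\cQ:\nu(Q)\le2\cdot3^{-|Q|}\}$. It contains at least half of the strings with each nonempty support. With independent uniform signs $z_Q$, put
\[
\Delta=\frac a{\sqrt{28}^N}\sum_{Q\in\mathcal R}3^{|Q|}z_QQ .
\]
The sum of $9^{|Q|}$ over all strings is $28^N$, so $a^2/3\le\tau(\Delta^2)\le a^2$. Taking $z_Q=\mathrm{sign}(g_Q)$ shows that $z\cx\sqrt{\pi/2}\,g$. The second bound in (F2), with $\varsigma=O(a)$ and $v^2=O(a^2(18/28)^N)$, gives $\opn\Delta\le Ca$ with probability at least $0.99$. On that event $\tau|\Delta|\ge\tau(\Delta^2)/\opn\Delta\ge a/(3C)$. Choose $a=3C\eps$. Then $\Delta$ is $\eps$-far on this event, provided that $\eps\le1/(3C^2)$. Moreover,
\[
\sum_Q\nu(Q)^2\sigma_Q^4=O\Big(\frac{\eps^4}{28^{2N}}\sum_Q9^{|Q|}\Big)=O\Big(\frac{\eps^4}{28^N}\Big),
\]
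and Lemma~\ref{lem:ingster} gives $n=\Omega(\sqrt{28}^N/\eps^2)$.

For large $\eps$, take $m$, $J$, $w$ and $\cB$ as in the proof of Theorem~\ref{thm:floor}. Add to $\cB$ every $Q$ with $\nu(Q)>2J\,3^{-|Q|}$. There are at most $d^2/(2J)$ such strings, so Lemma~\ref{lem:trim} still applies. Now
\[
\sum_Q\nu(Q)^2\sigma_Q^4\le d^2\,(2J\,3^{-w})^2\,(4m/d)^4,
\]
so $n=\Omega(2^N3^w/(Jm^2))$. When $m=2^{o(N)}$, this is $(2\cdot3^{3/4})^{N-o(N)}$ by~\eqref{eq:w}.
\end{proof}

\section*{Conclusion}
Over constant distances, the base of single-qubit mixedness testing falls from $\sqrt{10}$ towards $2\cdot3^{3/8}$ and goes no lower. Two parts of the picture remain open.

\paragraph{The Critical Distance.} The distance at which the base first leaves $\sqrt{10}$ lies in $[1,5/3]$. The tree construction starts from a symmetric spectrum and so cannot pass $1$. A concrete next case is $\eps=3/2$, which corresponds to rank $d/4$.

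\paragraph{Intermediate Ranks.} Pauli measurements match general single-copy measurements for $r\le d^{1/3}/16$, while all single-qubit measurements are exponentially worse for $d^{1-o(1)}\le r\le d/2$. We do not know at which rank the separation begins.

\appendix
\section{Deferred Proofs on Product Measurements}\label{app:a}
\begin{proof}[Proof of Lemma~\ref{lem:basis}]
The quantity $\chi^2(q_\Delta\|p)=\sum_x\tau(M_x\Delta)^2/\tau(M_x)$ is a quadratic form in the Pauli coefficients. Its matrix is the tensor product of the corresponding one-qubit matrices. A one-qubit POVM has effects $p_x(\eye+v_x\cdot(X,Y,Z))$ with $\sum_xp_x=1$, $\sum_xp_xv_x=0$ and $\|v_x\|\le1$. Its matrix is $1\oplus\sum_xp_xv_xv_x^T$. The second block is positive semidefinite with trace at most $1$, so the matrix is dominated by an average of matrices $1\oplus u_iu_i^T$ with $u_i$ a unit vector. Tensor products preserve this ordering. The form is therefore at most an average of the forms $\sum_S\tau(u^S\Delta)^2$.
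\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\delta=1/(2N)$, and let $\cN$ be a $\delta$-net of the unit sphere. Its convex hull contains the ball of radius $1-\delta$. A unit vector $u_i$ is an affine combination of $\pm(1-\delta)u_i$, and hence of points of $\cN$, with coefficients of total absolute value at most $1/(1-\delta)$. Expand $\Phi$ in each argument and use $(1-\delta)^{-N}\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Fix $P$ and $\beta\in(0,1]$. The vector of parities $(\prod_{i\in S}x_i)_{S\in\cS}$ has mean $a=(\alpha_P(S))_{S\in\cS}$. Its second-moment matrix has entries $\alpha_P(S\triangle S')$, so each row has squared norm at most $1+V_P$. The average of $\lceil100\sqrt{|\cS|}/\beta\rceil$ samples therefore has $\hsn\Sigma\le\beta\sqrt{1+V_P}/100$. If $\beta_P\ge\beta$, then $\|a\|^2\ge\beta(1+V_P)$. So Lemma~\ref{lem:two} distinguishes this case from $\qmm$ with $O(\sqrt{|\cS|}/\beta)$ copies.

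Let $k=\lceil\log_2(2/\bar\beta)\rceil$. Since $\beta_P\le1$,
\[
\bar\beta\le\E\beta_P\le\frac{\bar\beta}2+\sum_{i=1}^k2^{1-i}\Pr[\beta_P\ge2^{-i}].
\]
Hence $\Pr[\beta_P\ge2^{-i}]\ge2^i\bar\beta/(4k)$ for some $i$. For every $i\le k$, draw $\lceil12k/(2^i\bar\beta)\rceil$ bases and test each with $\beta=2^{-i}$, taking the majority of $O(k)$ repetitions. Reject if any test rejects. There are $O(k/\bar\beta)$ tests, so the repetitions make their total error probability at most $0.1$. At the good level, a basis with $\beta_P\ge2^{-i}$ is drawn except with probability $e^{-3}$. Each level uses $O(k^2\sqrt{|\cS|}/\bar\beta)$ copies.
\end{proof}

\section{Existence of the Flip Tree}\label{app:tree}
\begin{proof}[Proof of Lemma~\ref{lem:goodtree}]
Label the tree from the root down. Each node independently chooses a uniform unused qubit and a uniform letter. Fix $S$ and $u$.

Consider a node with qubit $i$ whose letter corresponds to the coordinate axis $z\in\mathbb R^3$. Both of its edge operators $E$ satisfy $4|\tau(u^{\{i\}}E)|^2=1-(u_i\cdot z)^2$. Give this node the factor
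\[
\xi=\mathbf 1\{i\in S\}\,\big(1-(u_i\cdot z)^2\big)\in[0,1].
\]
Let the weight $y$ of a node be the product of the factors of its strict ancestors, and let $H_t$ be the total weight at depth $t$. Then $H_0=1$, $H_j=H(S,u)$, and $H_{t+1}=\sum2y\xi$, summed over the nodes at depth $t$.

Condition on the labels at depths less than $t$. The factors at depth $t$ are then independent. If $y>0$, all $t$ qubits used by the ancestors lie in $S$. The mean of $(u_i\cdot z)^2$ is $1/3$, so at such a node
\[
2\E\xi=\frac43\cdot\frac{|S|-t}{N'-t}\le a_t:=\frac43\cdot\frac{w_0+s-t}{N'-t}.
\]
The depth $j=3N'/5$ ensures that $a_t\ge1$ for all $t\le j$.

For $0\le\theta\le1/N$, convexity gives $e^{2\theta y\xi}\le1+y\xi(e^{2\theta}-1)\le1+2\theta e^{2/N}y\xi$. The conditional expectation of $e^{\theta H_{t+1}}$ is therefore at most $\exp(\theta e^{2/N}a_tH_t)$. Put $\theta_0=1/N$ and $\theta_{t+1}=\theta_t/(e^{2/N}a_t)$. Since $a_t\ge1$, every $\theta_t$ is at most $1/N$. By induction, $\E e^{\theta_jH_j}\le e^{1/N}$. With $\Lambda=\prod_{t<j}a_t$ we have $\theta_j\ge1/(e^2N\Lambda)$, and so
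\[
\Pr[H(S,u)>e^2N^3\Lambda]\le e^{1-N^2}.
\]
There are $e^{O(N\ln N)}$ pairs $(S,u)$ with $u\in\cN^N$. Hence some tree satisfies $H(S,u)\le e^2N^3\Lambda$ for all such pairs with $|S|\le w_0+s$. The vector $(\tau(u^{T_v}F_v))_{v:\,T_v\subseteq S}$ is affine in each $u_i$. By Lemma~\ref{lem:net}, this tree has $H(S,u)\le4e^2N^3\Lambda$ for every $u$.

It remains to bound $\Lambda$. Since $w_0-t\ge j/2$ for $t\le j$,
\[
\Lambda\le e^{2s}\Big(\frac43\Big)^j\frac{\binom{w_0}j}{\binom{N'}j}=e^{2s}\Big(\frac43\Big)^j\frac{\binom k{w_0-j}}{\binom{N'}{w_0}}\le\frac{e^{2s}\,4^{N'}}{3^{w_0}\binom{N'}{w_0}},
\]
where we used $3^{w_0-j}\binom k{w_0-j}\le4^k$. Finally, $9^{w_0}\binom{N'}{w_0}$ is the largest term in the expansion of $(9+1)^{N'}$, so it is at least $10^{N'}/(N'+1)$.
\end{proof}

\end{document}
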